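# Steering a symmetric Hebbian network through a graph of memories with one uniform threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a Hopfield-like network with fixed symmetric weights can be moved among its memories, along prescribed directed links, by an activity threshold shared by all neurons. Each memory has two random codes, one of density $a$ and one denser by a constant factor. The weights are sums of outer products of signed combinations of at most two codes, and they can be learned from noisy examples. If the links form a graph of bounded degree without short cycles, each oscillation of the threshold traverses one link, and its amplitude selects which.

For $N$ neurons and $(\log N)^2/N\le a\le a_0$, this works with high probability for up to $\kappa N/[a\log(1/a)]$ memories, where $a_0$ and $\kappa$ are small constants. That order is optimal among networks with a bounded mean number of bits per synapse. Errors remain a small fraction of the code size. They do so forever under zero-temperature sweeps in any order, and for a time exponential in $aN$ under low-temperature Glauber dynamics. Arbitrary graphs, including finite automata and concept hierarchies traversed in both directions, can be handled with linearly many auxiliary memories and logarithmically many oscillations per link.

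## I. Introduction

An attractor network holds a memory as a stable pattern of activity [1]. With Hebbian weights and patterns of low density $a$, a network of $N$ neurons holds on the order of $N/[a\log(1/a)]$ memories [2], which is also the order of Gardner's estimate for optimized weights [3]. Leaving one memory for a chosen other is a separate problem. Symmetric weights and a fixed threshold give an energy function, so the activity comes to rest. Models of directed recall have therefore usually added asymmetric or delayed synapses [4,5], or inputs that are themselves patterns [6,7].

Kang and Toyoizumi proposed a much simpler control, motivated by the hippocampal theta oscillation [8]. Their network stores each memory as a linear combination of a sparse code and a dense code, and a homogeneous threshold decides which is expressed. Sparse codes keep examples distinct, while dense codes merge into concepts. Their simulations show that a change of threshold can carry the network from an example to its concept and, in a window of parameters, back to some example of that concept. This raises a question that their analysis leaves open. Can one scalar, which is the same for every neuron and knows nothing of the patterns, determine which memory comes next? If so, how much capacity does this control cost?

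We show that it can, at the cost of a constant factor. We keep the ingredients of Ref. [8]: binary neurons, two codes per memory, outer-product storage, asynchronous updates, and a homogeneous threshold. We change two things. Stored combinations may involve neighboring memories and may have negative coefficients. Also, the dense code has density proportional to $a$ instead of $1/2$.

Section II defines the model and states the lemma that reduces its dynamics to a few mean fields. Section III gives the main theorem and a matching upper bound on capacity. Section IV applies the theorem to sequences, hierarchies, and automata, and Sec. V compares it with earlier work. The proof of the main theorem occupies Appendices A–C.

## II. The model

### A. Patterns and architecture

The neurons $i=1,\dots,N$ have states $S_i\in\{0,1\}$. We identify a binary pattern with its set of active neurons, and distances are Hamming distances. Logarithms are natural unless a base is shown. We write
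$$k=aN,\qquad \ell=\log(1/a).$$

The memories are the $P$ vertices of a directed graph $G$. We call $G$ *admissible* if all in-degrees and out-degrees are at most $D$ and, with directions ignored, it has no cycle of length at most four. Loops and doubled edges count as cycles. The successors of $v$ are listed as $v_1,\dots,v_{\deg v}$, and we set $v_0=v$. Two distinct vertices are *remote* if they have a common neighbor but are not both successors of it.

The following constants depend only on $D$:
$$
\begin{gathered}
L=10D+5,\qquad t_n=L-5n\quad(0\le n\le 2D),\qquad Q=(D+1)(L+1),\\
R=8Q,\qquad \Lambda=10D^2(L+1)R,\qquad M=R\Lambda .
\end{gathered}\tag{1}
$$

Memory $v$ has a sparse code $\xi_v$ of density $a$ and a dense code $\psi_v$ of density $Ra$. All entries of all codes are independent. We use the names of the codes as indices and write $u$ for a generic one. Its set of active neurons is $\sigma_u$, and its density is $r_ua$ with $r_u\in\{1,R\}$.

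We define a symmetric matrix $K$, indexed by codes. For every $v$ and $1\le j\le\deg v$,
$$
\begin{aligned}
K(\xi_v,\xi_v)&=M+4Q, & K(\psi_v,\psi_v)&=M/R,\\
K(\xi_v,\psi_v)&=L, & K(\xi_{v_{j-1}},\psi_{v_j})&=-(L+1),\\
K(\xi_{v_j},\psi_v)&=t_{2j-1}/R, & K(\psi_{v_j},\psi_v)&=(t_{2j}+1)/R,\\
K(\xi_v,\psi_w)&=-L\quad\text{if $v,w$ are remote.}
\end{aligned}\tag{2}
$$
All entries not fixed by these rules and symmetry are zero. The rules never conflict, because two vertices are joined by at most one path of length at most two.

At most $4D^2+1$ vertices lie within distance two of a given vertex. Hence
$$\sum_{u'\ne u}|K(u,u')|\,r_{u'}\le\Lambda\le K(u,u).\tag{3}$$
This lets us write $K=\sum_\mu g_\mu g_\mu^{\mathsf T}$, where each $g_\mu$ has at most two nonzero entries. With $e_u$ the coordinate vectors, we take $|K(u,u')|^{1/2}[e_u+\operatorname{sgn}K(u,u')\,e_{u'}]$ for each unordered coupled pair. For each code we add the multiple of $e_u$ that supplies the rest of the diagonal.

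The codes themselves need not be shown to the network. An *example* of a code copies each entry with probability $c\in(0,1]$ and otherwise redraws it at the density of that code. At density $1/2$ this is the noise model of Refs. [8,9]. For each $\mu$ and each $\nu=1,\dots,s$, we draw fresh examples of the codes in $g_\mu$ and subtract their densities to obtain centered vectors $\eta_u^{\mu\nu}$. The weights are
$$
J_{ij}=\frac{1}{ksc^2}\sum_{\mu\nu}x^i_{\mu\nu}x^j_{\mu\nu},\qquad x_{\mu\nu}=\sum_u g_\mu(u)\,\eta_u^{\mu\nu},\tag{4}
$$
for $i\ne j$, with $J_{ii}=0$. Exact storage is the case $c=s=1$.

### B. Dynamics and threshold oscillations

When neuron $i$ is updated at threshold $\theta$, it becomes active with probability
$$\frac{1}{1+e^{-\beta(h_i-\theta)}},\qquad h_i=\sum_jJ_{ij}S_j .\tag{5}$$
At $\beta=\infty$, ties may be broken arbitrarily. Fix an error tolerance $\varepsilon>0$ and let $\rho=\lceil2\log(1/\varepsilon)\rceil$. The threshold is constant during a *round*, which is one of the following:

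- a *sweep*, in which every neuron is updated once, in an order that may depend on the weights and the history;
- a run of $\rho N$ updates at independent, uniformly random neurons, as in Glauber dynamics.

Let $I_n=[t_n-2,\,t_n-1]$. An *oscillation of depth $d$* is a finite sequence of thresholds, one per round, that falls monotonically to a trough and then rises monotonically. Repeated values are allowed. We require that:

1. no value exceeds $M+3Q$;
2. the falling part visits each of $I_0,\dots,I_{2d}$ and ends in $I_{2d}$;
3. the rising part visits $[M-3Q,M-2Q]$ and ends in $[M+2Q,M+3Q]$.

A staircase of $2d+3$ rounds qualifies. So does one period of a sinusoid with crest $M+2Q$ and trough $t_{2d}-1$, provided that it is sampled at these extremes and changes by at most $1$ per round.

### C. Overview of the mean fields

Suppose that a fraction $m_u$ of each code $u$ is active. Without crosstalk, a neuron of code $u$ would receive the *mean field*
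$$f(u)=\sum_{u'}K(u,u')\,r_{u'}m_{u'} .\tag{6}$$
The factor $r_{u'}$ drives the construction. Through the same symmetric synapses, a dense code exerts on a sparse code $R$ times the field that it receives in return.

We describe a state by the codes that are on and the codes that are free to be partly on. For disjoint sets of codes $O$ and $F$, let $\Xi(O)=\bigcup_{u\in O}\sigma_u$. A neuron *violates* $(O,F)$ if it is inactive and in $\Xi(O)$, or active and outside $\Xi(O\cup F)$. A state has *type* $(O,F)$ if at most $\varepsilon k$ neurons violate it. The *box* of $(O,F)$ is the set of vectors $m$ with $m_u=1$ on $O$, $0\le m_u\le1$ on $F$, and $m_u=0$ elsewhere.

**Standing assumptions.** Fix $D\ge1$ and $c\in(0,1]$, and let $\varepsilon$ be sufficiently small in terms of them. The constants $\kappa,a_0>0$ and $s_0$, supplied by the proofs, depend only on $D,c,\varepsilon$. Fix $s\ge s_0$, or any $s\ge1$ if $c=1$. Let $G$ be admissible, and let
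$$
\frac{(\log N)^2}{N}\le a\le a_0,\qquad P\le P_*\equiv\frac{\kappa N}{a\log(1/a)},\qquad 8\log(1/a)\le\beta\le\infty .\tag{7}
$$
"With high probability" means with probability tending to one as $N\to\infty$, uniformly in $a$ and $G$.

We also allow *rounded weights*. Each $J_{ij}=J_{ji}$ is then rounded, independently and without bias, to a neighboring multiple of $\Delta=\sqrt{P_*}/N$.

**Lemma 1 (one round).** *Under the standing assumptions, the weights, rounded or not, have the following property with high probability. Let $(O,F)$ and $(O',F')$ satisfy*
$$|O\cup F|\le2D+2,\qquad O\subseteq O',\qquad O'\cup F'\subseteq O\cup F .$$
*Let $\theta\ge1$, and suppose that throughout the box of $(O,F)$,*
$$f(u)\ge\theta+1\ \text{ for }u\in O',\qquad f(u)\le\theta-1\ \text{ for }u\notin O'\cup F'.\tag{8}$$
*Then a round at threshold $\theta$ takes any state of type $(O,F)$ to a state of type $(O',F')$, except with probability at most $e^{-\varepsilon k/50}$. A sweep at $\beta=\infty$ never fails.*

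The lemma holds for all states at once and returns the same error tolerance that it assumes. It can therefore be iterated even though the trajectory depends on the weights. Appendices B and C contain its proof.

## III. Capacity

### A. Retrieval along a graph

**Theorem 1.** *Under the standing assumptions, the weights (4), rounded or not, have the following property with high probability. Take any vertex $v$, any $0\le d\le\deg v$, and any state within distance $\varepsilon k$ of $\xi_v$. Apply any oscillation of depth $d$. Then:*

1. *at the end of the falling part, the state is within $\varepsilon k$ of the union of the sparse and dense codes of $v_0,\dots,v_d$;*
2. *at the end of the oscillation, the state is within $\varepsilon k$ of $\xi_{v_d}$.*

*For sweeps at $\beta=\infty$, this holds for every choice of update orders. In the other cases, the failure probability is at most $e^{-\varepsilon k/50}$ times the number of rounds.*

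Oscillations can be concatenated, so the network follows any walk in $G$ from the sequence of amplitudes alone. With zero-temperature sweeps the walk may be infinite. In the other cases it lasts for $e^{\varepsilon k/100}$ rounds with probability tending to one.

Appendix A proves the theorem by checking Eq. (8) along the oscillation. For $d=1$, the active codes are
$$
\xi_v\ \to\ \xi_v\psi_v\ \to\ \xi_v\psi_v\xi_{v_1}\ \to\ \xi_v\psi_v\xi_{v_1}\psi_{v_1}\ \to\ \psi_v\xi_{v_1}\psi_{v_1}\ \to\ \xi_{v_1}.
$$
The falling threshold recruits one code at a time, and the couplings between remote memories stop the activity from spreading further. At the trough, the dense codes together lower the field on $\xi_v$ by $R$ and raise the field on $\xi_{v_1}$. The rising threshold therefore removes $\xi_v$ first, then the dense codes, and leaves $\xi_{v_1}$.

For fixed $a$, the permitted number of memories is extensive in $N$. At the sparse end of Eq. (7), it has order $N^2/(\log N)^3$.

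### B. A matching upper bound

Equation (B5) below gives $\mathbb E J_{ij}^2\le C\Delta^2$ for a constant $C$. Writing each rounded weight in signed unary notation thus takes $O(N^2)$ bits in total on average. The following standard counting argument shows that no network of that size does better by more than a constant factor.

**Proposition 1.** *Fix $B\ge1$, and let $(\log N)^2/N\le a\le1/10$. Suppose that $P$ independent codes of density $a$ are mapped to a binary string of mean length at most $BN^2$. Suppose also that a fixed decoder recovers all of them within distance $k/10$ with probability at least $1/2$. Then, for large $N$,*
$$P\le\frac{12BN}{a\log(1/a)} .$$

*Proof.* The claimed bound is less than $N^3/2$, so by discarding codes we may assume that $P\le N^3$. With high probability, every code then has at least $k/2$ active neurons. By Markov's inequality, the following hold together with probability at least $1/5$: this size bound, successful decoding, and string length at most $4BN^2$.

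A given pattern with at least $k/2$ active neurons has probability at most $a^{k/2}$. A ball of radius $k/10$ contains at most $(10e/a)^{k/10}\le a^{-k/4}$ patterns. A union bound over strings gives $1/5\le2^{4BN^2+1}a^{Pk/4}$, and the claim follows. ∎

The proposition covers any deterministic network, symmetric or not, that is brought to each of its memories by inputs independent of the codes. The string lists its weights and initial state, and the decoder runs it. With a bounded mean number of bits per synapse, the capacity for such steered recall is therefore $\Theta\big(N/[a\log(1/a)]\big)$. Symmetric Hebbian weights and a scalar input already attain this order.

## IV. Heteroassociation

### A. Sequences and the role of the second code

Let $G$ be a directed cycle of length $P\ge5$. By Theorem 1, a periodic threshold replays the cycle in the forward direction, one memory per period. A translation-invariant outer-product rule with only one code per memory cannot do this.

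**Proposition 2.** *Let $\xi_v$, $v\in\mathbb Z_P$, be independent codes with $P\ge3$, $a\le1/10$, and $k\to\infty$. For $i\neq j$, let*
$$J_{ij}=\sum_{v,w}K_0(v-w)(\xi_v^i-a)(\xi_w^j-a),$$
*where $K_0$ is even. Start at $\xi_0$, with thresholds, update schedule, and tie-breaking chosen independently of the codes. At any prescribed time, the state is within $k/2$ of $\xi_1$ with probability at most $1/2+o(1)$.*

*Proof.* Relabeling $v\mapsto-v$ preserves the weights, the initial state, and the law of the codes. The state is therefore equally likely to be near $\xi_1$ and near $\xi_{-1}$. Both can happen only if these two codes are within distance $k$, which has probability $o(1)$. ∎

### B. Bidirectional heteroassociation and arbitrary graphs

Auxiliary memories remove the restrictions on the graph.

**Corollary 1.** *Take the standing assumptions with $D=2$. Let $H$ be any directed multigraph, with loops allowed, whose numbers of vertices and edges sum to $n\le P_*/24$. Its vertices can be stored among at most $24n$ memories so that each edge of $H$ is traversed, in the sense of Theorem 1, by at most $10\lceil\log_2n\rceil+15$ oscillations of depth $1$ or $2$. The sequence of depths for the $j$th edge out of a vertex of out-degree $q$ depends only on $j$, $q$, and $n$.*

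*Proof.* For each vertex $v$, add vertices $v^+$ and $v^-$, a first outgoing edge $v\to v$, a second outgoing edge $v\to v^+$, and an edge $v^-\to v$. Make $v^+$ the root of a balanced binary tree directed away from it, with one leaf for each edge of $H$ leaving $v$. Make $v^-$ the root of a balanced binary tree directed toward it, with one leaf for each edge entering $v$. Replace each edge of $H$ by an edge between its two leaves.

If $H$ has $n_1$ vertices and $n_2$ edges, the new graph has at most $3n_1+4n_2$ vertices and $3n_1+5n_2$ edges. Subdividing every edge into five gives an admissible graph with at most $24n$ vertices.

An edge that is $i$th at its tail is now traversed by the depths $i,1,1,1,1$. To follow an edge of $H$, move to $v^+$, descend to the proper leaf, and apply the block $1,1,1,1,1$ exactly $\lceil\log_2n\rceil+2$ times. This reaches the target, and any surplus blocks go around its loop. ∎

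Three cases are of particular interest.

1. **Hierarchies.** Let $H$ be a tree of any depth and branching, with edges in both directions. The network can move from any node to its parent and from any node to any chosen child. This is bidirectional heteroassociation with a choice of target, at the full order of sparse capacity.
2. **Automata.** Any deterministic finite automaton with at most $P_*/48$ transitions can be run. Each input letter is a fixed threshold waveform.
3. **Addresses.** Join a root to each of the other memories in both directions. Each of these then has a waveform of $O(\log n)$ oscillations that retrieves it from any of the others, with no patterned cue.

## V. Discussion

A homogeneous threshold can therefore select individual memories, in addition to selecting a type of encoding. Symmetric weights, outer-product storage, noisy training data, asynchronous updates, and scalar control together cost only a constant factor in capacity.

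The closest result on automata is that of Cotteret *et al.* [7]. They embed arbitrary finite state machines in attractor networks and observe nearly quadratic capacity for sparse codes in simulations. Their weights are asymmetric, and each input is a high-dimensional mask. Dabagia, Papadimitriou, and Vempala prove that neuronal assemblies can simulate automata, again with directed synapses and patterned inputs [10].

Among models of sequential recall, Recanatesi *et al.* combine symmetric weights with oscillating inhibition [11]. There, the next memory is set by noise and chance overlaps and cannot be chosen by the drive. Other models use slow feedback variables that modulate the interactions [12,13], or two asymmetrically coupled populations [14]. We know of no earlier proof of prescribed transitions under symmetric weights and a scalar drive at the sparse-coding order of capacity.

The mechanism has precedents elsewhere. Magnetic layers of unequal thickness and coupling act as a ratchet under a uniform oscillating field [15]. Interacting hysteretic elements under a global drive show long periodic orbits and can be read as finite state machines [16–18]. General simulation results for ratchets and pumps appear in Ref. [19]. Equation (2) is a ratchet in this tradition. What is added here is that a branching ratchet with many more elements than neurons can be superposed in one Hebbian matrix and run without accumulating errors.

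Related questions for feedforward circuits are studied as computation in superposition, where counting bounds like Proposition 1 also appear [20,21]. Our use of bounds that are uniform over error sets follows Newman [22] and Komlós and Paturi [23].

The result has limits. The graph is supplied through the choice of stored combinations, and only the codes are inferred from examples. The theorem does not cover the original rule of Ref. [8], which has positive coefficients and dense codes of density $1/2$. The constants were chosen for ease of proof and are far from biological: for $D=1$, we have $R=256$ and $M\approx10^7$. We have not determined the best $\kappa$ or its dependence on $c$.

Plasticity at recurrent synapses of hippocampal area CA3 has been found to be temporally symmetric [24]. Theorem 1 shows that, in principle, symmetric weights are compatible with directed and branching recall, provided that two encodings and a rhythmic inhibition are available.

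## Appendix A: Mean fields during an oscillation

Here we deduce Theorem 1 from Lemma 1. We repeatedly use the fact that a state keeps its type when a code is moved from $O$ to $F$ or a new code is added to $F$. All thresholds in an oscillation are at least $t_{2D}-2=3$.

### 1. Fields near the current memory

Call $\{v_0,\dots,v_{\deg v}\}$ the *fan* of $v$. By admissibility, the only edges inside the fan are $v\to v_j$, and no two of its vertices are remote. The only common neighbor of two successors of $v$ is $v$. Any vertex outside the fan is adjacent to at most one vertex in it.

Write $f(u)$ as a self-field plus an interaction $f^\circ(u)$. The self-field is $(M+4Q)m_u$ for a sparse code and $Mm_u$ for a dense code. Equation (3) gives $|f^\circ|\le\Lambda$. When $m$ is supported on codes of the fan, Eq. (2) gives, for $j\ge1$,
$$
\begin{aligned}
f^\circ(\xi_v)&=RL\,m(\psi_v)-R(L+1)\,m(\psi_{v_1}),\\
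f^\circ(\psi_v)&=L\,m(\xi_v)+\textstyle\sum_{j\ge1}\big[t_{2j-1}\,m(\xi_{v_j})/R+(t_{2j}+1)\,m(\psi_{v_j})\big],\\
f^\circ(\xi_{v_j})&=RL\,m(\psi_{v_j})-R(L+1)\,m(\psi_{v_{j+1}})+t_{2j-1}\,m(\psi_v),\\
f^\circ(\psi_{v_j})&=L\,m(\xi_{v_j})-(L+1)\,m(\xi_{v_{j-1}})+(t_{2j}+1)\,m(\psi_v).
\end{aligned}\tag{A1}
$$
Here $m(u)=m_u$, and terms with nonexistent successors are omitted. In particular, $|f^\circ|\le Q$ for every dense code of the fan.

### 2. Falling threshold

Order the codes of the fan other than $\xi_v$ as
$$u_0=\psi_v,\qquad u_{2j-1}=\xi_{v_j},\qquad u_{2j}=\psi_{v_j},$$
and let $O_n=\{\xi_v,u_0,\dots,u_{n-1}\}$. We claim that for $0\le n\le2d$, throughout the box of $(O_n,\{u_n\})$,
$$f(u_n)\ge t_n,\qquad f(u)\le t_n-3\quad\text{for }u\notin O_{n+1}.\tag{A2}$$

Substitution in Eq. (A1) gives $f^\circ(u_n)=t_n$, which proves the first inequality. For the second, note that $u$ has no self-field, that $t_n-3>0$, and that $m$ is nonincreasing along $\xi_v,u_0,u_1,\dots$. There are four cases.

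- *The code is $u_{n'}$ with $n'>n$.* Equation (A1) gives $f(u_{n'})\le t_{n'}+1\le t_n-4$.
- *The code belongs to a vertex $z$ outside the fan and not adjacent to it.* It has no positive coupling to the fan, so its field is at most zero.
- *The vertex $z$ is outside the fan and adjacent to $v_j$ with $j\ge1$.* Then $z$ and $v$ are remote. Hence $f(\xi_z)\le t_1m(\psi_{v_j})-RL\,m(\psi_v)\le0$. The positive input to $\psi_z$ is at most $t_2+1+t_1/R\le t_1-3$, and $\xi_v$ contributes $-L$, so $f(\psi_z)\le0$.
- *The vertex $z$ is outside the fan and adjacent to $v$.* Then $z\to v$, so $\xi_z$ has no positive input. The positive input to $\psi_z$ is again at most $t_1-3$, which suffices for $n\le1$. For $n\ge2$, the code $\xi_{v_1}$ is on and $v_1$ is remote from $z$, so $f(\psi_z)\le0$.

This proves Eq. (A2).

The codes in $O_n$ also satisfy Eq. (8). For $n=0$, we have $f(\xi_v)\ge M+4Q$ and $\theta\le M+3Q$. For $n\ge1$, their fields are at least $M-\Lambda\ge L$, and the threshold has already fallen to at most $L-1$.

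By Lemma 1, the type $(O_n,\{u_n\})$ persists until the threshold first enters $I_n$. That round produces type $(O_{n+1},\varnothing)$. The initial state has type $(O_0,\varnothing)$, so by induction the first round in $I_{2d}$ produces type $(O_{2d+1},\varnothing)$.

### 3. Rising threshold

Let $F_1=\{\xi_{v_j}:0\le j<d\}$ and $F_2=\{\psi_{v_j}:0\le j\le d\}$, so that $O_{2d+1}=F_1\cup F_2\cup\{\xi_{v_d}\}$. For $m$ supported on $O_{2d+1}$, Eq. (A1) gives $f^\circ(\xi_{v_d})\ge0$. If in addition $m=1$ on $F_2$, then
$$-8Q\le f^\circ(u)\le-8Q+L\qquad\text{for }u\in F_1 .$$
We apply Lemma 1 in three successive ranges.

1. For $t_{2d}-2\le\theta\le M-4Q-1$, use type $(O_{2d+1},\varnothing)$. Codes that are on have fields at least $M-4Q$. The others have fields at most $t_{2d}-3$ by Eq. (A2). The type persists, which proves the first assertion of the theorem.
2. For $M-4Q-1\le\theta\le M-2Q$, use type $(F_2\cup\{\xi_{v_d}\},F_1)$. Codes that are on have fields at least $M-Q$, and codes that are off have fields at most $\Lambda\le\theta-1$, so the type persists. Fields on $F_1$ are at most $M-4Q+L\le M-3Q-1$. The first round with $\theta\ge M-3Q$ therefore switches $F_1$ off.
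3. From then on $M-3Q\le\theta\le M+3Q$, and we use type $(\{\xi_{v_d}\},F_2)$. We have $f(\xi_{v_d})\ge M+4Q$, and codes that are off have fields at most $\Lambda$. Fields on $F_2$ are at most $M+Q$. Every round with $\theta\ge M+2Q$ therefore ends in type $(\{\xi_{v_d}\},\varnothing)$.

A union bound over rounds completes the proof of Theorem 1. ∎

## Appendix B: Crosstalk between memories

From here on, $C$ denotes a constant that depends only on $D$ and $c$ and may change between occurrences. We use the standard Chernoff, Hoeffding, and Bernstein inequalities [25].

For a matrix $\Psi$, write $\Psi(A,B)=\sum_{i\in A,\,j\in B}\Psi_{ij}$. The intended effect of a neuron of code $u$ is described by the matrix
$$J^u_{ij}=\frac1k\sum_{u'}K(u',u)\,\mathbf 1[i\in\sigma_{u'}]\quad(i\ne j),\qquad J^u_{ii}=0 .$$
Its entries are at most $C/k$ in absolute value.

**Lemma 2.** *There is $\varepsilon_0=\varepsilon_0(D,c)\in(0,1)$ with the following property. For each $\delta\in(0,1)$, the constants $\kappa,a_0,s_0$ can be chosen so that, with high probability and with or without rounding:*

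*(a) $\big||\sigma_u|-r_uk\big|\le\delta k$ and $|\sigma_u\cap\sigma_{u'}|\le\delta k$ for all $u\ne u'$;*

*(b) $|J(A,B)|\le4b\,(b/k)^{1/4}$ for all integers $1\le b\le\varepsilon_0k$ and all $|A|,|B|\le b$;*

*(c) $|(J-J^u)(A,B)|\le\delta k$ for all $u$, all $B\subseteq\sigma_u$, and all $|A|\le k$.*

### 1. A product of two overlaps

**Lemma 3.** *Let $X$ and $Y$ be independent. Suppose that each is a sum of independent centered variables bounded by $1$ in absolute value and has variance at most $\omega$. Let $T\ge1$ and $\bar Y=Y\,\mathbf 1[|Y|\le T]$. If*
$$|\lambda|\le\tfrac1{10},\qquad q(\omega+T)\le\tfrac1{10},\qquad\text{where }q=\omega\lambda^2e^{|\lambda|T},\tag{B1}$$
*then $\mathbb E\,e^{\lambda X\bar Y}\le\exp(C\lambda^2\omega^2)$ with an absolute constant $C$.*

*Proof.* The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
$$\mathbb E\,e^{tX}\le\exp(\omega t^2e^{|t|}/2),\tag{B2}$$
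and likewise for $Y$. Take $t=\lambda\bar Y$ and use $e^x\le1+xe^x$ to obtain
$$\mathbb E\,e^{\lambda X\bar Y}\le1+\tfrac12\omega\lambda^2\,\mathbb E\big[\bar Y^2\exp(|\lambda\bar Y|+q\bar Y^2/2)\big].$$
It suffices to bound the last expectation by $C\omega$.

Suppose that $\omega\le1$. The exponent is at most $|Y|$, and $y^2e^{|y|}\le C(\cosh2y-1)$. By Eq. (B2), $\mathbb E\cosh2Y-1\le\exp(2e^2\omega)-1\le C\omega$.

Suppose that $\omega>1$, and let $Z=Y^2/(\omega+|Y|)$. Bernstein's inequality gives $\mathbb P(Z\ge z)\le2e^{-z/2}$. We have $|Y|\le\sqrt{\omega Z}+Z$, $\lambda^2\omega\le1$, and $q\bar Y^2/2\le Z/20$. The expectation is therefore at most
$$\omega\,\mathbb E\big[(\sqrt Z+Z)^2e^{\sqrt Z+3Z/20}\big]\le C\omega .\qquad∎$$

### 2. A bound uniform over sets

Fix disjoint sets $A,B$ of size at most $b$. By Eq. (4), $kJ(A,B)$ is the sum of the terms
$$
\frac{g_\mu(u')g_\mu(u'')}{sc^2}\,XY,\qquad X=\sum_{i\in A}(\eta_{u'}^{\mu\nu})^i,\quad Y=\sum_{j\in B}(\eta_{u''}^{\mu\nu})^j,\tag{B3}
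$$
over $\mu,\nu,u',u''$, plus $k$ times the rounding errors. Each $X$ and $Y$ is a centered binomial variable with variance at most $\omega=Rab$. Data at different neurons are independent, so $X$ and $Y$ are independent even when $u'=u''$.

Let $V$ be this sum, including the rounding errors, with $\mu$ restricted to any fixed subset and each $Y$ replaced by $\bar Y$. There are at most $CP$ triples $(\mu,u',u'')$ with nonzero coefficient, and each code occurs in at most $C$ of the $g_\mu$. We can therefore color the triples with at most $C$ colors so that the vectors $g_\mu$ of any two triples of one color have disjoint supports.

For a fixed color and fixed $\nu$, the terms are independent. Apart from rounding, $V$ is thus an average, over colors and $\nu$, of sums of at most $CP$ independent terms $wX\bar Y$. Here $|w|\le W$ for a constant $W=W(D,c)$.

Suppose that $W\lambda$ satisfies Eq. (B1). We apply Jensen's inequality to the average and Lemma 3 to each term. Given the codes and examples, Hoeffding's lemma bounds the factor due to rounding by $\exp(\lambda^2k^2\Delta^2b^2/2)$. Since $Pa^2\le k^2\Delta^2=\kappa k/\ell$, there is a constant $C_1=C_1(D,c)$ such that
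$$\mathbb E\,e^{\pm\lambda V}\le\exp(C_1\kappa\lambda^2kb^2/\ell).\tag{B4}$$
The same decomposition with $b=1$ and no truncation gives the second moment used in Sec. III B:
$$\mathbb EJ_{ij}^2\le CPa^2/k^2+\Delta^2\le C\Delta^2 .\tag{B5}$$

Let $\ell_b=\log(eN/b)$. For $z>0$, set $\lambda=12\ell_b/(kz)$, and suppose also that
$$\frac{\kappa\,b\,\ell_b}{k\,\ell\,z^2}\le\frac1{24C_1}.\tag{B6}$$
Markov's inequality and Eq. (B4) give $\mathbb P(|V|>kbz)\le2e^{-6b\ell_b}$. There are at most $e^{2b\ell_b}$ pairs $(A,B)$, and $b\ell_b\ge\log N$. Therefore
$$\mathbb P\big(|V|>kbz\text{ for some disjoint }A,B\text{ of size at most }b\big)\le2N^{-4}.\tag{B7}$$

Below we always have $T\le b$ and $\omega\le b$. Condition (B1) for $W\lambda$ then follows from
$$W\lambda\le\tfrac1{10},\qquad 2Ra\,(W\lambda b)^2e^{W\lambda T}\le\tfrac1{10}.\tag{B8}$$

Finally, overlapping sets cost a factor of four. If $\Psi$ has zero diagonal and $I$ is a uniformly random set of neurons, then
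$$\Psi(A,B)=4\,\mathbb E_I\,\Psi(A\cap I,\,B\setminus I).\tag{B9}$$

### 3. Small sets

To prove (b), take $x=b/k\le\varepsilon_0$, $z=x^{1/4}$, and $T=b$. Since $|Y|\le b$, nothing is truncated. For $\ell\ge1$ we have $\ell_b\le\ell\log(e^2/x)$, so
$$W\lambda b\le12W\ell\,x^{3/4}\log(e^2/x)\le\ell/2$$
for a suitable $\varepsilon_0(D,c)$. The second quantity in Eq. (B8) is then at most $R\ell^2\sqrt a/2$, which is at most $1/10$ when $a_0$ is small. Also, $\lambda\le12\log(eN)/k^{3/4}\to0$, because $k\ge(\log N)^2$.

The left side of Eq. (B6) is at most $\kappa\sqrt x\log(e^2/x)\le2\kappa$, so that condition holds for small $\kappa$. Summing Eq. (B7) over $b$ and applying Eq. (B9) proves (b).

### 4. Uncondensed terms

Set $z=\delta/(24R)$. Choose $0<\tau\le\min\{\delta,z/(24W)\}$, to be reduced further in the next subsection, and require $2R^2a_0\le\tau$.

By Chernoff's bound, the following hold with high probability for all $u$:

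- $\big||\sigma_u|-r_uk\big|\le\tau k$;
- $\sigma_u$ meets every other code, and every stored example of every other code, in at most $\tau k$ neurons.

Indeed, each intersection has mean at most $R^2ak\le\tau k/2$. There are polynomially many events in $N$, and each fails with probability exponentially small in $k$. This proves (a).

For (c), fix $u$ and disjoint sets $A$ and $B\subseteq\sigma_u$ with $|A|\le k$. Call $\mu$ *condensed* if $g_\mu(u)\ne0$ and *uncondensed* otherwise. In an uncondensed term of Eq. (B3), $Y$ is the difference between an intersection size and $r_{u''}a|B|$. Both lie in $[0,\tau k]$, so truncation at $T=\tau k$ does not change the term.

Apply Eq. (B7) to the uncondensed terms with this $T$ and $b=\lceil2Rk\rceil$. Here $\ell_b\le\ell$, so
$$\lambda\to0,\qquad W\lambda T\le\ell/2,\qquad W\lambda b\le C\ell/\delta .$$
Thus Eq. (B8) holds for small $a_0$, and Eq. (B6) holds for small $\kappa$. A union bound over the at most $2N^2$ codes $u$ shows that, with high probability, the uncondensed terms and rounding errors together contribute at most $bz\le\delta k/8$ in absolute value to every such $J(A,B)$.

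### 5. Condensed terms

Write $x_{\mu\nu}=c\,x_\mu+\zeta_{\mu\nu}$, where
$$x_\mu^i=\sum_{u'}g_\mu(u')\big(\mathbf 1[i\in\sigma_{u'}]-r_{u'}a\big).$$
Given the codes, the vectors $\zeta_{\mu\nu}$ are centered and independent across $\nu$. Their entries are bounded by $C$ and have unconditional second moment at most $Ca$.

Each inner product $\zeta_{\mu\nu}\cdot\zeta_{\mu\nu'}$ is a sum of $N$ independent bounded terms with total variance at most $Ck$. Its mean is zero for $\nu\ne\nu'$ and at most $Ck$ for $\nu=\nu'$. Since $s$ is fixed, Bernstein's inequality shows that with high probability all these inner products are within $k/s$ of their means.

For each $\mu$, the Gram matrix of the $\zeta_{\mu\nu}$ then has operator norm at most $Ck$. Hence
$$\Big\|\sum_\nu\zeta_{\mu\nu}\zeta_{\mu\nu}^{\mathsf T}\Big\|\le Ck,\qquad\Big\|\sum_\nu\zeta_{\mu\nu}\Big\|^2\le Cks .$$
Together with $\|x_\mu\|^2\le Ck$, this gives
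$$\Big\|\frac1{ksc^2}\sum_\nu x_{\mu\nu}x_{\mu\nu}^{\mathsf T}-\frac1k\,x_\mu x_\mu^{\mathsf T}\Big\|\le\frac C{\sqrt s}.\tag{B10}$$
The left side is zero when $c=1$.

The intersection bounds of the previous subsection give
$$\sum_{j\in B}x_\mu^j=g_\mu(u)|B|+O(\tau k),\qquad\sum_{i\in A}x_\mu^i=\sum_{u'}g_\mu(u')|A\cap\sigma_{u'}|+O(\tau k).$$
There are at most $C$ condensed $\mu$, and $\sum_\mu g_\mu(u')g_\mu(u)=K(u',u)$. The condensed terms therefore contribute $J^u(A,B)$ to $J(A,B)$, with error at most $C(\tau+s^{-1/2})k$. The term $s^{-1/2}$ is absent when $c=1$.

Choose $\tau$ and $s_0$ to make this error at most $\delta k/8$, and then choose $a_0$ and $\kappa$ as required above. The total error for disjoint sets is at most $\delta k/4$. Equation (B9) proves (c) and completes the proof of Lemma 2. ∎

## Appendix C: Asynchronous updates

### 1. Fields sampled at different times

During a round, each neuron sees a different state. We handle this with a dyadic decomposition of the kind used for the Rademacher–Menshov inequality.

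**Lemma 4.** *Let $B(t)$ be a set that starts with at most $p$ elements and undergoes at most $p$ single-element changes. Let $|A|\le p$, and assign a time $\tau_i$ to each $i\in A$. Suppose that $|\Psi(A',B')|\le\phi(b)$ for all $A'\subseteq A$ and $B'\subseteq\bigcup_tB(t)$ of size at most $b$. Then*
$$\sum_{i\in A}\big|\Psi(\{i\},B(\tau_i))\big|\le12p\sum_{\substack{b=1,2,4,\dots\\ b<3p}}\frac{\phi(b)}b .$$

*Proof.* Build the initial set from the empty set, one element at a time. List these insertions, the later changes, and one probe for each $i\in A$ in temporal order. The list has at most $3p$ events.

For each power of two $b$, cut the list into consecutive blocks of length $b$, and pair the first block with the second, the third with the fourth, and so on. The events preceding a probe are the disjoint union, over those $b$ for which the probe lies in the right block of a pair, of the corresponding left blocks.

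The net change of the set over a left block consists of an added set $B_+$ and a removed set $B_-$, each of size at most $b$. The right block contains at most $b$ probes. Splitting these probes by sign bounds each of the sums $\sum_i|\Psi(\{i\},B_\pm)|$ by $2\phi(b)$. Each pair of blocks thus contributes at most $4\phi(b)$, and at most $3p/b$ pairs have a nonempty right block. ∎

### 2. Regularity of a round

We now prove Lemma 1. Assume the conclusions of Lemma 2 with $\delta=\varepsilon^{10}$, and require $\rho a_0\le\varepsilon/16$. Constants denoted by $C$ remain independent of $\varepsilon$.

Let $\Gamma=\Xi(O\cup F)$, so that $|\Gamma|\le Ck$. Let $E$ be the set of initially active neurons outside $\Gamma$, so that $|E|\le\varepsilon k$.

Call an update *wrong* if it leaves its neuron violating $(O',F')$. Call it *faulty* if it sets $S_i=0$ when $h_i>\theta+1/4$, or sets $S_i=1$ when $h_i<\theta-1/4$. Let $A(t)$ be the set of neurons that have had a wrong update by time $t$. The *stopping time* is the first time at which $|A(t)|=\lceil\varepsilon k/2\rceil$, or the end of the round if there is no such time.

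Except with probability at most $e^{-\varepsilon k/50}$, the following four properties hold.

1. At most $\varepsilon k/8$ updates are faulty.
2. At most $\varepsilon k/2$ neurons of $\Gamma\cup E$ are never updated during the round.
3. At most $C\rho k$ updates fall in $\Gamma$.
4. Up to the stopping time, at most $4\rho\varepsilon k$ updates fall on neurons that already belong to $E\cup A(t)$.

Given the past, an update is faulty with probability at most $e^{-\beta/4}\le a^2$. The number of faults is thus dominated by a binomial variable of mean at most $\rho ak\le\varepsilon k/16$. Property 1 fails with probability at most $e^{-\varepsilon k/48}$, and it never fails at $\beta=\infty$.

Properties 2–4 are automatic for a sweep. For random updates, a given set of $j$ neurons is missed with probability at most $e^{-\rho j}\le\varepsilon^{2j}$. With $j=\lceil\varepsilon k/2\rceil$, a union bound shows that property 2 fails with probability at most $(C\varepsilon)^j\le e^{-\varepsilon k/2}$. Properties 3 and 4 follow from binomial domination, using $|E\cup A(t)|\le2\varepsilon k$ up to the stopping time. Each of them fails with probability at most $e^{-\varepsilon k/48}$. For large $N$, the four failure probabilities sum to at most $e^{-\varepsilon k/50}$.

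Assume properties 1–4. A neuron that violates $(O',F')$ at the end of the round has either had a wrong update, or lies in $\Gamma\cup E$ and was never updated. By property 2, it suffices to show that $|A(t)|$ never reaches $\lceil\varepsilon k/2\rceil$.

### 3. Errors cannot accumulate

Suppose that it does reach this value, and consider the trajectory up to that time. Let $A$ be the final set $A(t)$. For $i\in A$, let $S^{(i)}$ be the state just before the first wrong update of $i$, and let $h_i$ be the field on $i$ in that state.

Partition $\Gamma$ into sets $\sigma'_u\subseteq\sigma_u$ for $u\in O\cup F$. Define $m^{(i)}_u=|(S^{(i)}\cap\sigma'_u)\setminus\{i\}|/(r_uk)$ for these $u$, and $m^{(i)}_u=0$ for the others. Let $f^{(i)}$ be the mean field (6) at $m^{(i)}$, and set
$$
\hat h_i=\sum_{u\in O\cup F}J^u\big(\{i\},S^{(i)}\cap\sigma'_u\big)=\sum_{u'}\mathbf 1[i\in\sigma_{u'}]\,f^{(i)}(u').\tag{C1}
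$$
We bound $\sum_{i\in A}|h_i-\hat h_i|$ from both sides.

*Upper bound.* We have
$$h_i-\hat h_i=J\big(\{i\},S^{(i)}\setminus\Gamma\big)+\sum_{u\in O\cup F}(J-J^u)\big(\{i\},S^{(i)}\cap\sigma'_u\big).$$

The set $S\setminus\Gamma$ starts as $E$. It changes only at a first wrong update or at an update of a neuron already in $E\cup A(t)$. By property 4, Lemma 4 applies with $p=5\rho\varepsilon k$. For small $\varepsilon$ we have $3p\le\varepsilon_0k$, so Lemma 2(b) supplies $\phi(b)=4b(b/k)^{1/4}$. The first term therefore contributes at most $C(\rho\varepsilon)^{5/4}k$ in total.

For each set $S\cap\sigma'_u$, property 3 lets us apply Lemma 4 with $p=C\rho k$ and $\Psi=J-J^u$. For $b\le\varepsilon^5k$, Lemma 2(b) and the bound on the entries of $J^u$ give $\phi(b)\le Cb(b/k)^{1/4}$. For larger $b$, Lemma 2(c) gives $\phi(b)\le\varepsilon^{10}k$. Hence $\sum_b\phi(b)/b\le C\varepsilon^{5/4}+2\varepsilon^5$. Adding the contributions,
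$$\sum_{i\in A}|h_i-\hat h_i|\le C(\rho\varepsilon)^{5/4}k .\tag{C2}$$

*Lower bound.* A neuron that violates $(O,F)$ also violates $(O',F')$. In each $S^{(i)}$, the neurons violating $(O,F)$ are therefore among the initial violators and $A$, so they number at most $2\varepsilon k$. With Lemma 2(a), this places $m^{(i)}$ within $C\varepsilon$ of the box of $(O,F)$ in every coordinate. For small $\varepsilon$, the inequalities (8) then hold for $f^{(i)}$ with margin $3/4$ in place of $1$.

Let $U$ consist of $O\cup F$ and all codes coupled to it by $K$. Then $|U|\le C$, and only codes in $U$ contribute to Eq. (C1). By Lemma 2(a), at most $C\varepsilon^{10}k\le\varepsilon k/8$ neurons belong to two or more codes of $U$. Remove these from $A$, along with the neurons whose first wrong update was faulty. At least $\varepsilon k/4$ neurons remain, and each falls into one of two cases.

- The neuron lies in $\Xi(O')$ and was set to $0$. Then $\hat h_i\ge\theta+3/4$, while $h_i\le\theta+1/4$.
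- The neuron lies outside $\Xi(O'\cup F')$ and was set to $1$. Then $\hat h_i$ is either zero or equal to $f^{(i)}(u')$ for some $u'\notin O'\cup F'$. Since $\theta\ge1$, we have $\hat h_i\le\theta-3/4$, while $h_i\ge\theta-1/4$.

In both cases $|h_i-\hat h_i|\ge1/2$. Thus
$$\sum_{i\in A}|h_i-\hat h_i|\ge\varepsilon k/8 .\tag{C3}$$

Since $\rho^{5/4}\varepsilon^{1/4}\to0$ as $\varepsilon\to0$, Eqs. (C2) and (C3) contradict each other when $\varepsilon$ is small in terms of $D$ and $c$. This proves Lemma 1. ∎
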